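\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp limits of the $\eps^2$ rule for semi-supervised learning with uncertain labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a large dimensional two-class Gaussian mixture, L\'eger and Couillet showed that uncertain labels of mean squared confidence $\bar\eps^2$ act approximately as certain labels on a fraction $\bar\eps^2$ of the data. We determine how far this rule can be pushed. With two classes, the exact equivalent fraction lies between $1-\sqrt{1-\bar\eps^2}$ and $\bar\eps^2$, and both bounds are sharp. With $K\to\infty$ classes, we compute the limiting Bayes risk for general symmetric labelings, and the rule fails completely. Lists of $\sqrt K$ candidate classes, for which $\bar\eps^2\to0$, can give a risk tending to $0$ while certain labels on $99\%$ of the data give a risk tending to $1$. No finite family of averaged label statistics can repair the rule.
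\end{abstract}

\section{Introduction}

Semi-supervised learning usually separates the training data into labeled and unlabeled samples. Many annotations lie between these two extremes. An annotator may give a label with a level of confidence, or only a list of candidate classes \cite{cour}. To choose between such sources, one needs to know what an uncertain label is worth.

The large dimensional Gaussian mixture makes this question precise. Its Bayes risk with two classes and certain labels was obtained in \cite{lelarge}, and extended to several tasks in \cite{nguyen}. L\'eger and Couillet \cite{leger} then allowed uncertain labels. They approximated their formula by a simple rule: only the mean squared confidence $\bar\eps^2$ matters, and it plays the part of the labeled fraction. We call this the \emph{$\eps^2$ rule}. It is supported in \cite{leger} by a numerical error of at most $7\%$ on an overlap function, and it is used there to predict labeling budgets.

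For more than two classes, the two ends of the problem have been studied. The fully labeled Bayes risk is given in \cite{thrampoulidis}. Without labels, the limit of many classes was analysed by the cavity method in \cite{lesieur}, where a step-shaped overlap function and a competition between fixed points already appear, and by moment bounds in \cite{banks}. For the related problem of community detection, matrix-valued variational formulas are available when the number of classes is fixed \cite{reeves}. We know of no earlier explicit Bayes risk for many classes with general uncertain labels.

This article has three objectives:
\begin{itemize}
\item Find the exact worst-case error of the $\eps^2$ rule for two classes. It is a factor $2$ on the number of labels.
\item Compute the limiting Bayes risk with uncertain labels and many classes. It is governed by the distribution of the log-loss of the annotator.
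\item Deduce that neither $\bar\eps^2$ nor any finite family of averaged statistics can predict this risk, and find how small $\bar\eps^2$ can be for labels that are as good as full supervision.
\end{itemize}

The proof for many classes is self-contained and uses first moment bounds in place of replica or interpolation arguments. It optimizes over the part of the signal that is recovered, an idea that also underlies the analysis of planted subgraphs in \cite{lee}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the two theorems and derives their corollaries. Section~\ref{sec:proof} proves the theorems, and Section~\ref{sec:app} applies them to the choice of a labeling.

\section{Model and Main Objective}
\label{sec:model}

Each sample $\vx_i\in\R^p$, $1\le i\le n$, has a hidden class $y_i\in[K]=\{1,\dots,K\}$. It comes with a probability vector $\vd_i=(d_{i1},\dots,d_{iK})$, which is the prior distribution of $y_i$. We set
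\begin{equation}
\label{eq:eps}
\eps_i^2=\frac{K\|\vd_i\|^2-1}{K-1},\qquad \bar\eps^2=\E[\eps_i^2].
\end{equation}
Thus $\eps_i^2=0$ for an unlabeled sample ($\vd_i$ uniform) and $\eps_i^2=1$ for a certain label. For $K=2$, this is the square of the confidence $\eps_i=d_{i2}-d_{i1}$ used in \cite{leger}.

We first recall the two-class result. Consider balanced classes $\mathcal N(\vmu_j,\mI_p)$ with $\lambda=\frac14\|\vmu_1-\vmu_2\|^2$ and $n/p\to c$, and let the confidences be distributed as a variable $\eps$. Theorem~1 of \cite{leger} states that the Bayes risk of an unlabeled sample tends to $\mathcal Q(\sqrt{q_u})$, where $\mathcal Q$ is the Gaussian tail function and
\begin{equation}
\label{eq:system}
q_u=\lambda\frac{\lambda cq_v}{1+\lambda cq_v},\qquad q_v=\E[F_\eps(q_u)].
\end{equation}
Here $F_\eps(q)=\E\big[\E[S\mid\sqrt qS+Z]^2\big]$ for a sign $S$ of mean $\eps$ and an independent $Z\sim\mathcal N(0,1)$. (The ratio $c$ is $n/p$, as in Fig.~5 of \cite{leger}.) Write $F=F_0$. Certain labels on a fraction $\eta$ of the data give $q_v=\eta+(1-\eta)F(q_u)$. The $\eps^2$ rule uses this last equation with $\eta=\bar\eps^2$.

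For many classes, we make the following assumptions.

\begin{assumption}[On the data distribution]
\label{ass:data}
The centers $\vmu_1,\dots,\vmu_K$ are i.i.d.\ $\mathcal N(0,\frac\lambda p\mI_p)$. Independently, the pairs $(\vd_i,y_i)$ are i.i.d., with $\P(y_i=k\mid\vd_i)=d_{ik}$. The law $\nu$ of $\vd_i$, called the \emph{labeling}, is invariant under permutations of the classes. Finally $\vx_i=\vmu_{y_i}+\vz_i$, with independent noises $\vz_i\sim\mathcal N(0,\mI_p)$.
\end{assumption}

\begin{assumption}[Growth Rate]
\label{ass:growth}
For fixed $\beta>1$ and $a>0$, as $p\to\infty$:
\begin{itemize}
\item $K\to\infty$ and $\log K=o(\sqrt p)$;
\item $\lambda=2\beta\log K$ and $\lambda n/(Kp)\to a$.
\end{itemize}
\end{assumption}

The scale $2\log K$ is the signal to noise ratio needed to tell $K$ known centers apart. The parameter $a$ measures the number of samples per class.

Define the normalized \emph{log-loss} of the annotator on sample $i$ by
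\[
\ell_i=-\frac{\log d_{iy_i}}{\log K}.
\]
Since $\P(d_{iy_i}\le x)\le Kx$, we have
\begin{equation}
\label{eq:tail}
\P(\ell_i\ge1+t)\le K^{-t},\qquad t\ge0.
\end{equation}
Every limit in law of $\ell_i$ therefore takes its values in $[0,1]$.

\begin{assumption}[On the labeling]
\label{ass:label}
The log-loss $\ell_1$ converges in law to a variable $\ell$ with $\P(\ell<1)>0$.
\end{assumption}

Two labelings will serve as references.
\begin{itemize}
\item \emph{Certain labels on a fraction $\eta$}, the other samples being unlabeled. Then $\bar\eps^2=\eta$, and $\ell$ equals $0$ with probability $\eta$ and $1$ otherwise.
\item \emph{Lists of exponent $\theta\in[0,1)$}, denoted by $\Lambda_\theta$. The vector $\vd_i$ is uniform on a uniformly random set of $\lceil K^\theta\rceil$ classes. Then $\bar\eps^2\le K^{-\theta}$ and $\ell=\theta$.
\end{itemize}

Let $\mathcal D=(\vx_i,\vd_i)_{i\le n}$, and let $\vx_0$ be one more unlabeled sample, of class $y_0$. Our objective is to compute the Bayes risks
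\[
R_u=\inf_{\hat y}\P\big(\hat y(\mathcal D,\vx_0)\ne y_0\big),\qquad
R_{\rm tr}=\inf_{\hat y}\P\big(\hat y(\mathcal D)\ne y_1\big).
\]
The first is the risk studied in \cite{leger}. The second measures how well the training labels can be cleaned.

\section{Main Results}
\label{sec:main}

With two classes, the $\eps^2$ rule never underestimates the labels, and it overestimates them by a factor of at most $2$.

\begin{theorem}[Two classes]
\label{th:two}
Let $\lambda,c,\bar\eps^2>0$. The system \eqref{eq:system} has a unique solution. It is also the solution for certain labels on a fraction $\eta_{\rm eq}$ of the data, where
\begin{equation}
\label{eq:sandwich}
1-\sqrt{1-\bar\eps^2}\ \le\ \eta_{\rm eq}\ \le\ \bar\eps^2 .
\end{equation}
If $|\eps|$ is constant and $c$ is fixed, then $\eta_{\rm eq}$ tends to the upper bound as $\lambda\to0$ and to the lower bound as $\lambda\to\infty$.
\end{theorem}

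The upper bound reflects the classical comparison of a binary symmetric channel with an erasure channel \cite{polyanskiy}. The main content is the lower bound and its sharpness.

To state the result for many classes, define for $u\ge0$ and $0\le s<\beta$
\[
f(u)=u-\log(1+u),\qquad J(s)=-s-\beta\log(1-s/\beta).
\]
Since $J'(s)=s/(\beta-s)$, these convex functions satisfy
\begin{equation}
\label{eq:dual}
\beta f(u)\ge su-J(s),\quad\text{with equality if and only if } s=\frac{\beta u}{1+u}.
\end{equation}
We further set
\[
\Phi(s)=a\,\E(s-\ell)_+-J(s),\qquad
\Gamma(s)=\frac{\beta f(a)+J(s)}{a}-s,\qquad a_0=\frac1{\beta-1}.
\]

\begin{theorem}[Many classes]
\label{th:many}
Under Assumptions \ref{ass:data}--\ref{ass:label}:
\begin{itemize}
\item $R_u\to0$ if $a>a_0$ and
\begin{equation}
\label{eq:criterion}
\E(\ell-s)_+<\Gamma(s)\quad\text{for all } s\in[0,1].
\end{equation}
\item $R_u\to1$ if $a<a_0$, or if $a>a_0$ and $\E(\ell-s)_+>\Gamma(s)$ for some $s\in[0,1]$.
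\item For all but countably many $a$, the function $\Phi$ has a unique maximizer $s^\star$ on $[0,\beta)$. In that case $R_{\rm tr}\to1-q_v$, where
\begin{equation}
\label{eq:fixed}
s^\star=\beta\frac{aq_v}{1+aq_v},\qquad q_v=\P(\ell\le s^\star).
\end{equation}
\end{itemize}
\end{theorem}

With $q_u=2s^\star\log K$ and $c=a/\lambda$, the first equation in \eqref{eq:fixed} is the first equation in \eqref{eq:system}. In the second one, $\E[F_\eps]$ is replaced by the distribution function of the log-loss. There may now be several solutions, and $\Phi$ selects the right one.

\begin{remark}
\label{rq:gamma}
The function $\Gamma$ is strictly convex, with $\Gamma'(0)=-1$. By \eqref{eq:dual}, it reaches its minimum $0$ at $\beta a/(1+a)$. For $a>a_0$, this point exceeds $1$, so $\Gamma>0$ and $\Gamma'<0$ on $[0,1]$. The value $\Gamma(0)=\beta f(a)/a$ increases strictly from $0$ to $\beta$ with $a$. At $a=a_0$ it equals
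\begin{equation}
\label{eq:theta}
\theta^\star=\beta-\beta(\beta-1)\log\frac{\beta}{\beta-1}
=\sum_{j\ge0}\frac{\beta^{-j}}{(j+1)(j+2)}\in\Big(\frac12,1\Big).
\end{equation}
It equals $1$ at some $a_1>a_0$. Since $\Gamma(s)\ge\Gamma(0)-s$, condition \eqref{eq:criterion} always holds for $a>a_1$. The choice of the labeling thus affects the limit of $R_u$ only between $a_0$ and $a_1$.
\end{remark}

\begin{remark}
The number of classes may grow arbitrarily slowly. By a diagonal argument, all the conclusions also hold when $p\to\infty$ first, with $K$, $\lambda$ and $n/p$ fixed as in \cite{leger}, and $K\to\infty$ afterwards.
\end{remark}

The first corollary shows that $\bar\eps^2$ can rank two labelings as wrongly as possible.

\begin{corollary}
\label{cor:reversal}
Under the same assumptions:
\begin{enumerate}
\item[(i)] Lists of exponent $\theta\le\theta^\star$, and in particular lists of $\lceil\sqrt K\rceil$ classes, give $R_u\to0$ for every $a>a_0$. They have the same threshold as full supervision.
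\item[(ii)] For any $\eta\in(0,1)$, certain labels on a fraction $\eta$ give $R_u\to1$ for every $a>a_0$ close enough to $a_0$.
\item[(iii)] The exponent $\theta^\star$ is optimal. If $\theta^\star<\theta<1$, every labeling with $\bar\eps^2\le K^{-\theta}$ gives $R_u\to1$ for every $a>a_0$ close enough to $a_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) On $[0,1]$, Remark~\ref{rq:gamma} gives $\Gamma(s)>0$ and $\Gamma(s)\ge\Gamma(0)-s>\theta^\star-s$. Hence $\Gamma(s)>(\theta-s)_+$.

(ii) Here $\E(\ell-s)_+=(1-\eta)(1-s)$. At $a=a_0$ we have $\Gamma(1)=\Gamma'(1)=0$, so $(1-\eta)(1-s)>\Gamma(s)$ for some $s<1$. This strict inequality persists for $a$ near $a_0$.

(iii) By \eqref{eq:eps},
\begin{equation}
\label{eq:moment}
\E[K^{-\ell_1}]=\E\|\vd_1\|^2=\frac{1+(K-1)\bar\eps^2}{K}.
\end{equation}
Markov's inequality gives $\P(\ell_1\le t)\le2K^{t-\theta}$, so $\ell\ge\theta$ almost surely. For $a$ near $a_0$, we get $\E\ell\ge\theta>\Gamma(0)$.
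\end{proof}

One could try to repair the rule by adding the accuracy of the annotator, its entropy, or other averages. The second corollary excludes every such repair, on the whole interval where the labeling matters.

\begin{corollary}
\label{cor:norepair}
Fix $\beta>1$, $a\in(a_0,a_1)$ and an integer $r$. For each $K$, let $T_K$ be any function from the probability vectors on $[K]$ to $\R^r$. There are labelings $\nu_K$ and $\nu_K'$ such that
\[
\E_{\nu_K}[T_K(\vd)]=\E_{\nu'_K}[T_K(\vd)]\quad\text{for every }K,
\]
while, under Assumptions \ref{ass:data} and \ref{ass:growth}, $R_u\to0$ for $\nu_K$ and $R_u\to1$ for $\nu_K'$.
\end{corollary}

\begin{proof}
Let $M=r+1$. The tangent to $\Gamma$ at $0$ vanishes at $\Gamma(0)<1$. We can thus choose $0=t_0<t_1<\dots<t_M$ so small that the tangent at $t_M$ vanishes at some $\theta_M<1$. Let $g$ be the maximum of $0$ and of the tangents at $t_0,\dots,t_M$. By strict convexity, the kinks of $g$ satisfy $t_0<\theta_0<t_1<\dots<t_M<\theta_M$. Since $g'(0)=-1$,
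\[
g(s)=\sum_{k=0}^M\alpha_k(\theta_k-s)_+,\qquad \alpha_k>0,\quad\sum_k\alpha_k=1 .
\]
Moreover $g\le\Gamma$ on $[0,1]$, with equality at each $t_j$.

For each $K$, the $r+1$ equations $\sum_kv_k=0$ and $\sum_kv_k\E_{\Lambda_{\theta_k}}[T_K]=0$ have a nonzero solution $v\in\R^{r+2}$. Normalize it by $\|v\|_\infty=\frac12\min_k\alpha_k$. The matrix $\big((\theta_k-t_j)_+\big)_{j,k}$ is triangular with a positive diagonal, hence invertible. So there is $\xi\in(0,\frac12)$, independent of $K$, such that, after changing $v$ to $-v$ if necessary,
\[
\sum_kv_k(\theta_k-t_j)_+\ge2\xi\quad\text{for some }j .
\]
Define
\[
\nu_K=\xi\Lambda_0+(1-\xi)\sum_k\alpha_k\Lambda_{\theta_k},\qquad
\nu_K'=\nu_K+\sum_kv_k\Lambda_{\theta_k}.
\]
Both are probability measures, and they give $T_K$ the same mean.

For $\nu_K$, we have $\E(\ell-s)_+=(1-\xi)g(s)<\Gamma(s)$ on $[0,1]$, so $R_u\to0$. For $\nu'_K$, every subsequence has a further subsequence along which $v$ converges and $j$ is constant. Along it, Assumption~\ref{ass:label} holds and
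\[
\E(\ell-t_j)_+\ge(1-\xi)\Gamma(t_j)+2\xi>\Gamma(t_j),
\]
because $\Gamma(t_j)<1$. Hence $R_u\to1$.
\end{proof}

\section{Proof of the Theorems}
\label{sec:proof}

\subsection{Two classes}

Define the \emph{worth} $w_\eps(q)$ of a label by $F_\eps(q)=F(q)+w_\eps(q)(1-F(q))$.

\begin{lemma}
\label{lem:worth}
The function $q\mapsto w_\eps(q)$ is nonincreasing, with $w_\eps(0)=\eps^2$ and $w_\eps(\infty)=1-\sqrt{1-\eps^2}$. The function $F$ is increasing and concave.
\end{lemma}

The claim on $F$ is known \cite{deshpande}. It comes out of the same computation, which uses the classical Gaussian mixture representation of $\sech$ (see \cite{polson}).

\begin{proof}
If $|\eps|=1$, then $w_\eps=1$. Otherwise write $\eps=\tanh b$. The output $U=\sqrt qS+Z$ has density $e^{-q/2}\cosh(b+\sqrt qu)/\cosh b$ with respect to $\mathcal N(0,1)$, and $\E[S\mid U]=\tanh(b+\sqrt qU)$. Therefore
\[
1-F_\eps(q)=e^{-q/2}\sech(b)\,\E\sech(b+\sqrt qZ).
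\]
The product formula for $\cosh$ gives $\sech x=\E e^{-\omega x^2/2}$, where $\omega=\sum_{k\ge1}2E_k/(\pi^2(k-\frac12)^2)$ and the $E_k$ are independent standard exponential variables. Integrating over $Z$,
\[
1-F_\eps(q)=\sech(b)\,\E\Big[\frac{e^{-q/2}}{\sqrt{1+\omega q}}\,g_q(\omega)\Big],
\qquad g_q(\omega)=\exp\Big(-\frac{b^2\omega}{2(1+\omega q)}\Big).
\]
For $b=0$, this shows that $1-F$ is decreasing and convex. In general it gives $w_\eps(q)=1-\sech(b)\,\E_q[g_q]$, where $\E_q$ refers to the law of $\omega$ reweighted by $(1+\omega q)^{-1/2}$.

Let $q'>q$. The density of $\E_{q'}$ with respect to $\E_q$ is decreasing in $\omega$. The function $g_q(\omega)$ is nonincreasing in $\omega$ and nondecreasing in $q$. By Chebyshev's association inequality,
\[
\E_{q'}[g_{q'}]\ge\E_{q'}[g_q]\ge\E_q[g_q].
\]
The two limits follow from $\E_0[g_0]=\sech b=\sqrt{1-\eps^2}$ and $e^{-b^2/(2q)}\le g_q\le1$.
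\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Let $w(q)=\E[w_\eps(q)]$. Since $\bar\eps^2>0$, the value $q_u=0$ is not a solution. For $q=q_u\in(0,\lambda)$, the system reads
\[
\frac{F(q)}q+w(q)\frac{1-F(q)}q=\frac1{\lambda c(\lambda-q)} .
\]
By Lemma~\ref{lem:worth} and $F(0)=0$, the left side is nonincreasing, and it diverges at $0$. The right side is strictly increasing and diverges at $\lambda$. Both are continuous, so there is exactly one solution $q_u$.

This $q_u$ also solves the system for certain labels on the fraction $\eta_{\rm eq}=w(q_u)$. Lemma~\ref{lem:worth} and Jensen's inequality $\E\sqrt{1-\eps^2}\le\sqrt{1-\bar\eps^2}$ give \eqref{eq:sandwich}. Finally, $q_u\to0$ as $\lambda\to0$, and $q_u\to\infty$ as $\lambda\to\infty$ because $q_v\ge\eta_{\rm eq}\ge\bar\eps^2/2$. The limits in Lemma~\ref{lem:worth} give the sharpness.
\end{proof}

\subsection{Many classes: notation and typical events}

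Let $\cC_j=\{i:y_i=j\}$, and write $S_j=S\cap\cC_j$ for any $S\subset[n]$. Set
\[
\tau=\frac\lambda p,\qquad m=\frac nK,\qquad N=\frac{Kp}{2\beta},\qquad
\delta=(\log K)^{-1/2},\qquad\rho=p^{-1/4}.
\]
Assumption~\ref{ass:growth} gives
\[
\tau m\to a,\quad \log K=o(m),\quad m=o(p),\quad \log K=\frac{N\tau}K,\quad n\log K\sim aN .
\]
The terms $o(\cdot)$ below are bounded by deterministic sequences, uniformly in all indices. We write w.h.p.\ for ``with probability tending to one''.

Let $\varphi(\vmu,\vx)=\exp(\langle\vmu,\vx\rangle-\|\vmu\|^2/2)$. The posterior of the classes and centers is
\begin{equation}
\label{eq:post}
\frac1{\mathcal Z}\prod_{i=1}^nd_{iy'_i}\,\varphi(\vmu'_{y'_i},\vx_i)\;P_0(d\vmu'),
\end{equation}
where $P_0$ is the prior of the centers and $\mathcal Z$ is the normalization. We will bound $\mathcal Z$ from below, bound the weight of each type of configuration from above, and read off what a posterior sample looks like.

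For $T\subset[n]$, let
\[
L(T)=\E_{\vmu'\sim\mathcal N(0,\tau\mI_p)}\prod_{i\in T}\varphi(\vmu',\vx_i)
=(1+\tau|T|)^{-p/2}\exp\Big(\frac{\tau\|\sum_{i\in T}\vx_i\|^2}{2(1+\tau|T|)}\Big).
\]
This is the density, with respect to the standard Gaussian measure, that $(\vx_i)_{i\in T}$ would have if these samples shared one center.

\begin{lemma}
\label{lem:typical}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] For all $j$ and $t$, $|\cC_j|=m(1+o(1))\le2m$ and $|\{i\in\cC_j:\ell_i\le t\}|=m(\P(\ell_1\le t)+o(1))$. Moreover $\sum_i(\ell_i-1)_+=o(n)$.
\item[(b)] For all $j\ne k$, $\|\vmu_j\|^2\le2\lambda$ and $|\langle\vmu_j,\vmu_k\rangle|\le\rho\lambda$.
\item[(c)] For every $T$ contained in one class, $\log L(T)=\frac p2f(\tau|T|)+\tau|T|\,o(p)$.
\item[(d)] For every $r$ and every $T$ meeting exactly $r$ classes, $L(T)\le e^{4mr}\prod_jL(T\cap\cC_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
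(a) By symmetry, $y_i$ is uniform and independent of $\ell_i$. Since $\log K=o(m)$, the first two claims follow from the Chernoff and Dvoretzky--Kiefer--Wolfowitz inequalities and a union bound over $j$. The last one follows from $\E(\ell_i-1)_+\le1/\log K$, a consequence of \eqref{eq:tail}.

(b) Each norm bound fails with probability $e^{-\Omega(p)}$. Given $\vmu_j$ with $\|\vmu_j\|^2\le2\lambda$, the scalar product is a centered Gaussian of variance at most $2\lambda^2/p$. Its bound fails with probability at most $2e^{-\sqrt p/4}$. A union bound applies because $\log K=o(\sqrt p)$.

For (c) and (d), condition on a vector $\vy=(y_i)_i$ whose classes have size at most $2m$.

(c) For a fixed $T$, $\log L(T)$ has the law of $\frac12\tau|T|\chi_p^2-\frac p2\log(1+\tau|T|)$. There are at most $K4^m=e^{o(p)}$ such sets, so w.h.p.\ all these chi-square variables are $p(1+o(1))$.

(d) The true density of $(\vx_i)_{i\in T}$ is $\prod_jL(T\cap\cC_j)$, and $L(T)$ is another probability density. The ratio $L(T)/\prod_jL(T\cap\cC_j)$ thus has mean $1$. At most $(K4^m)^r\le e^{3mr}$ sets meet exactly $r$ classes. By Markov's inequality, the failure probability is at most $\sum_{r\ge1}e^{-mr}\to0$.
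\end{proof}

Integrating (a) over $t\in[0,s]$ shows that, uniformly in $j$ and $s\in[0,\beta)$,
\begin{equation}
\label{eq:Phij}
\Phi_j(s):=\tau\sum_{i\in\cC_j}(s-\ell_i)_+-J(s)=\Phi(s)+o(1).
\end{equation}
The function $\Phi$ is continuous and tends to $-\infty$ at $\beta$. Let $\Phi^\star$ be its maximum, and let $s_-$ and $s_+$ be its smallest and largest maximizers.

\subsection{Lower bound on the normalization}

\begin{lemma}
\label{lem:lower}
W.h.p., $\log\mathcal Z\ge N(\Phi^\star-o(1))$.
\end{lemma}

\begin{proof}
Fix a deterministic $S\subset[n]$, and keep in $\mathcal Z$ only the $\vy'$ that agree with $\vy$ on $S$. By the chain rule for densities,
\[
\mathcal Z\ge V_S\prod_{i\in S}d_{iy_i}\prod_jL(S_j).
\]
Here $V_S$ is the conditional density of $(\vx_i)_{i\notin S}$ given $(\vd_i)_{i\le n}$ and $(y_i,\vx_i)_{i\in S}$, with respect to the standard Gaussian measure, evaluated at the data. Hence $\E[1/V_S]\le1$. With probability at least $1-2^ne^{-n}$, we have $V_S\ge e^{-n}$ for all $S$ at once.

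We may therefore take $S=\{i:\ell_i<s_+\}$. Lemma~\ref{lem:typical}(c), $n=o(N)$ and \eqref{eq:dual} give
\[
\frac{\log\mathcal Z}N\ge\frac1K\sum_j\Big[\beta f(\tau|S_j|)-\tau\sum_{i\in S_j}\ell_i\Big]-o(1)
\ge\frac1K\sum_j\Phi_j(s_+)-o(1).
\]
We conclude with \eqref{eq:Phij}.
\end{proof}

\subsection{Upper bound for each pattern}

Fix $\vy$ with classes of size at most $2m$. A candidate $\vy'\in[K]^n$ cuts the samples into blocks $T_{jk}=\{i\in\cC_j:y'_i=k\}$. Define:
\begin{itemize}
\item $A$, the union of the blocks $T_{jj}$, which is the set of correctly classified samples;
\item $B$, the union of the blocks $T_{jk}$ with $j\ne k$ and $|T_{jk}|>\delta m$;
\item $S=A\cup B$, and the \emph{pattern} $\pi=(S,(y'_i)_{i\in S})$ of $\vy'$.
\end{itemize}
Each class contains at most $2/\delta$ blocks of $B$. A pattern is specified by the destinations of these blocks and by one of at most $2+2/\delta$ choices for each sample. The set of patterns depends only on $\vy$, and its size is at most
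\begin{equation}
\label{eq:count}
(K+1)^{2K/\delta}(2+2/\delta)^n=e^{o(N)}.
\end{equation}

Let $\mathcal Z_\pi$ be the contribution to $\mathcal Z$ of the pairs $(\vy',\vmu')$ such that $\vy'$ has pattern $\pi$ and $\max_k\|\vmu'_k\|^2\le2\lambda$. Set
\[
s_j=\frac{\beta\tau|S_j|}{1+\tau|S_j|},\qquad
\Delta(u,v)=f(u+v)-f(u)-f(v)=\log\Big(1+\frac{uv}{1+u+v}\Big).
\]
The \emph{deficit} of $\pi$ is the following average of five nonnegative terms:
\begin{align}
D(\pi)=\frac1K\sum_j\Big[&\big(\Phi^\star-\Phi(s_j)\big)
+\tau\sum_{i\in S_j}(\ell_i-s_j)_+
+\tau\sum_{i\in\cC_j\setminus S_j}(s_j-\ell_i)_+\nonumber\\
&+\tau\sum_{i\in B_j}(1-\ell_i)_+
+\beta\Delta(\tau|A_j|,\tau|B_j|)\Big].\label{eq:deficit}
\end{align}

\begin{lemma}
\label{lem:upper}
W.h.p., $\log\mathcal Z_\pi\le N(\Phi^\star-D(\pi)+o(1))$ for all patterns $\pi$.
\end{lemma}

\begin{proof}
\emph{Step 1: samples outside $S$.} Condition on $\vy$, on all the $\vd_i$, on centers satisfying Lemma~\ref{lem:typical}(b), and on $(\vz_i)_{i\in S}$. For $i\notin S$, the mean of $\varphi(\vmu'_k,\vx_i)$ is $\exp\langle\vmu'_k,\vmu_{y_i}\rangle$. For a pair $(\vy',\vmu')$ counted in $\mathcal Z_\pi$, we get
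\[
\E\prod_{i\notin S}\varphi(\vmu'_{y'_i},\vx_i)=\exp\sum_k\langle\vmu'_k,\vw_k\rangle,
\qquad\vw_k=\sum_jn_{jk}\vmu_j,
\]
where $n_{jk}=|T_{jk}\setminus S|\le\delta m$. Let $n_k=\sum_jn_{jk}$. Property (b) gives $\|\vw_k\|^2\le2\lambda\delta mn_k+\rho\lambda n_k^2$. Since $\sum_kn_k\le n$ and $\sum_k\sqrt{mn_k}\le n$,
\[
\sum_k\langle\vmu'_k,\vw_k\rangle\le\sqrt{2\lambda}\sum_k\|\vw_k\|
\le\sqrt2\,\lambda n\big(\sqrt{2\delta}+\sqrt\rho\big)=o(N).
\]
The weights $\prod_{i\notin S}d_{iy'_i}$ sum to at most $1$. We sum over them, then drop the constraint on $\vmu'$ and integrate. With $S^k=\{i\in S:y'_i=k\}$, this bounds the conditional mean of $\mathcal Z_\pi$ by the right side of
\begin{equation}
\label{eq:step1}
\mathcal Z_\pi\le e^{o(N)}\prod_{i\in S}d_{iy'_i}\prod_kL(S^k).
\end{equation}
By Markov's inequality and \eqref{eq:count}, inequality \eqref{eq:step1} holds w.h.p.\ for all patterns, with a larger $o(N)$.

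\emph{Step 2: prior weight of $B$.} We have $\E[d_{iy_i}]=\E\|\vd_i\|^2\ge1/K$. By symmetry, it follows that $\E[d_{ik}\mid y_i=j]\le1/K$ for $k\ne j$. The $\vd_i$ are independent given $\vy$. By Markov's inequality and \eqref{eq:count}, w.h.p.\ all patterns satisfy
\begin{equation}
\label{eq:step2}
\prod_{i\in B}d_{iy'_i}\le K^{-|B|}e^{o(N)}.
\end{equation}

\emph{Step 3: likelihood of $S$.} Apply Lemma~\ref{lem:typical}(d) to each $S^k$. The set $S$ consists of at most $K(1+2/\delta)$ blocks, so the total loss in the exponent is at most $4n(1+2/\delta)=o(N)$. Next apply Lemma~\ref{lem:typical}(c) to each block, with total error $\tau n\,o(p)=o(N)$. Since $\Delta\ge0$, merging the blocks of $B_j$ can only increase the bound. Thus
\begin{equation}
\label{eq:step3}
\sum_k\log L(S^k)\le\frac p2\sum_j\big[f(\tau|A_j|)+f(\tau|B_j|)\big]+o(N).
\end{equation}

\emph{Step 4: identification of the deficit.} Combining \eqref{eq:step1}--\eqref{eq:step3},
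\begin{align*}
\frac{\log\mathcal Z_\pi}N
&\le\frac1K\sum_j\Big[\beta f(\tau|A_j|)+\beta f(\tau|B_j|)-\tau\sum_{i\in A_j}\ell_i-\tau|B_j|\Big]+o(1)\\
&=\frac1K\sum_j\Big[\beta f(\tau|S_j|)-\tau\sum_{i\in S_j}\ell_i
-\tau\sum_{i\in B_j}(1-\ell_i)-\beta\Delta(\tau|A_j|,\tau|B_j|)\Big]+o(1).
\end{align*}
By Lemma~\ref{lem:typical}(a), replacing $1-\ell_i$ by $(1-\ell_i)_+$ costs $o(1)$. The equality case of \eqref{eq:dual} gives
\begin{align*}
\beta f(\tau|S_j|)-\tau\sum_{i\in S_j}\ell_i&=\tau\sum_{i\in S_j}(s_j-\ell_i)-J(s_j)\\
&=\Phi_j(s_j)-\tau\sum_{i\in S_j}(\ell_i-s_j)_+-\tau\sum_{i\in\cC_j\setminus S_j}(s_j-\ell_i)_+ .
\end{align*}
We conclude with \eqref{eq:Phij}.
\end{proof}

\subsection{Samples recovered by the posterior}

\begin{lemma}
\label{lem:replica}
Let $\vy'$ be drawn from the posterior given $\mathcal D$. Then
\begin{align}
\P(y'_1\ne y_1,\ \ell_1\le t)&\to0\quad\text{for }t<s_-,\label{eq:easy}\\
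\sup_{\hat y}\P(\hat y(\mathcal D)=y_1,\ \ell_1\ge t)&\to0\quad\text{for }t>s_+.\label{eq:hard}
\end{align}
\end{lemma}

\begin{proof}
Draw $(\vy',\vmu')$ from \eqref{eq:post}. The marginal law of $\vmu'$ is the prior, so $\max_k\|\vmu'_k\|^2\le2\lambda$ w.h.p. For fixed $\gamma>0$, Lemmas~\ref{lem:lower} and \ref{lem:upper} and \eqref{eq:count} give, w.h.p.,
\[
\sum_{\pi:\,D(\pi)>\gamma}\frac{\mathcal Z_\pi}{\mathcal Z}\le e^{-\gamma N+o(N)} .
\]
Hence the pattern of $\vy'$ has deficit $o(1)$ w.h.p. We work on this event and on the events of Lemma~\ref{lem:typical}, and we recall that $\tau/K\sim a/n$.

By the first term of \eqref{eq:deficit}, for any fixed $\gamma>0$, all but $o(K)$ classes satisfy $s_j\in[s_--\gamma,s_++\gamma]$. The other classes contain $o(n)$ samples.

Let $t<s_-$ and take $\gamma=(s_--t)/2$. By the third term, only $o(n)$ samples with $\ell_i\le t$ lie outside $S$. If $t<1$, the fourth term shows that only $o(n)$ of them lie in $B$. So all but $o(n)$ of them lie in $A$.

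If $1\le t<s_-$, choose $t'<1$ with $\P(\ell<t')>0$. By Lemma~\ref{lem:typical}(a), a fixed positive fraction of each class has $\ell_i\le t'$. The previous case, applied to $t'$, shows that $\tau|A_j|$ exceeds a positive constant for all but $o(K)$ classes. For these classes, $\Delta(\tau|A_j|,\tau|B_j|)$ is at least a positive constant times $\tau|B_j|$, since both arguments are bounded. The fifth term then gives $|B|=o(n)$. Again, all but $o(n)$ samples with $\ell_i\le t$ lie in $A$. As the samples are exchangeable, \eqref{eq:easy} follows in both cases.

Now let $t>s_+$ and take $\gamma=(t-s_+)/2$. By the second term, only $o(n)$ samples of $S\supset A$ have $\ell_i\ge t$. Thus $\P(y'_1=y_1,\ell_1\ge t)\to0$. Write $P_k=\P(y_1=k\mid\mathcal D)$. For any estimator, the Cauchy--Schwarz inequality gives
\begin{align*}
\P(\hat y=y_1,\ \ell_1\ge t)^2
&=\Big(\E\big[P_{\hat y}\mathbf 1\{d_{1\hat y}\le K^{-t}\}\big]\Big)^2\\
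&\le\E\sum_kP_k^2\,\mathbf 1\{d_{1k}\le K^{-t}\}
=\P(y'_1=y_1,\ \ell_1\ge t).
\end{align*}
This proves \eqref{eq:hard}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:many}}

\emph{Maximizers.} At a maximizer $s$ of $\Phi$, the one-sided derivatives give $a\P(\ell\le s)\le J'(s)\le a\P(\ell<s)$. (At $s=0$, the second inequality reads $0\le0$.) Hence
\begin{equation}
\label{eq:stationary}
\P(\ell=s)=0,\qquad\frac s{\beta-s}=a\,\P(\ell\le s).
\end{equation}
If $s$ and $s'$ are maximizers for $a<a'$, adding the two optimality inequalities for $\Phi/a$ and $\Phi/a'$ gives $(J(s')-J(s))(1/a-1/a')\ge0$. So $s\le s'$. The open intervals $(s_-,s_+)$ are therefore disjoint as $a$ varies, and only countably many are nonempty.

\emph{Training risk.} Suppose $s_-=s_+=s^\star$. Using $y_1'$ as a randomized estimator, \eqref{eq:easy} gives $\limsup R_{\rm tr}\le\P(\ell\ge s^\star)$. Equation \eqref{eq:hard} gives $\liminf R_{\rm tr}\ge\P(\ell>s^\star)$. With \eqref{eq:stationary}, this proves the third claim.

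\emph{Position of the maximizers.} Since $(s-\ell)_+=s-\ell+(\ell-s)_+$,
\[
\Phi(s)=\beta f(a)-a\E\ell+a\big[\E(\ell-s)_+-\Gamma(s)\big].
\]
For $a>a_0$, the maximum of the bracket on $[1,\beta)$ is $0$, and it is attained at $\beta a/(1+a)>1$. So \eqref{eq:criterion} implies $s_->1$, and the reverse strict inequality at some $s\in[0,1]$ implies $s_+<1$. For $a<a_0$, \eqref{eq:stationary} gives $s_+<1$. It remains to show that $R_u\to0$ if $s_->1$ and that $R_u\to1$ if $s_+<1$.

\emph{Unlabeled risk.} Write $R_u(n,\nu)$ to display the sample size and the labeling. Let $\nu^\gamma$ be obtained by erasing each label, that is, replacing $\vd_i$ by the uniform vector, independently with probability $\gamma\in(0,\frac12)$. It satisfies our assumptions, with $\ell$ replaced by $1$ with probability $\gamma$. Let $n'=\lceil n/(1-2\gamma)\rceil$. Then
\begin{equation}
\label{eq:erase}
R_u(n',\nu^\gamma)-o(1)\le R_u(n,\nu)\le R_u(n,\nu^\gamma).
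\end{equation}
The right inequality holds because a learner can simulate the erasures. For the left one, the erasure indicators are independent of the centers, classes and samples given the observed label vectors, so revealing them does not change the risk. W.h.p.\ at least $n$ of the $n'$ labels are not erased, and the learner may use only those samples.

As $\gamma\to0$, the functions $\Phi$ of the two outer models in \eqref{eq:erase} converge uniformly to the original one. We can thus fix $\gamma>0$ so small that the property $s_->1$, or $s_+<1$, also holds for them.

Add one training sample to an outer model, and give it the index $1$. With probability $\gamma$ its label is erased. It then has $\ell_1=1$ and plays exactly the part of $\vx_0$. If $s_->1$, then \eqref{eq:easy} with $t=1$ gives $\gamma R_u(n,\nu^\gamma)\to0$. If $s_+<1$, then \eqref{eq:hard} with $t=1$ gives $\gamma(1-R_u(n',\nu^\gamma))\to0$. We conclude with \eqref{eq:erase}.\qed

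\section{Examples and Applications}
\label{sec:app}

Consider first the budget question of \cite{leger}. There are two classes, and we want to match certain labels on $\eta n$ samples by labels that are correct with probability $\kappa>\frac12$. The $\eps^2$ rule asks for $\eta n/(2\kappa-1)^2$ labels. By the proof of Theorem~\ref{th:two}, the exact number is $n_{\rm lab}=\eta n/w_{2\kappa-1}(q_u)$, provided that it does not exceed $n$. Lemma~\ref{lem:worth} gives
\[
1\le\frac{n_{\rm lab}}{\eta n/(2\kappa-1)^2}\le1+2\sqrt{\kappa(1-\kappa)} .
\]
The upper bound is approached on well separated classes, and it tends to $2$ as $\kappa\to\frac12$. The budget experiment of \cite{leger} has $\lambda=0.25$ and $c=5$, hence $q_u<0.14$. It lies near the end $q_u=0$, where the rule is exact.

With many classes, the same annotator puts mass $\kappa$ on the reported class and spreads the rest uniformly. Then $\ell$ equals $0$ with probability $\kappa$ and $1$ otherwise, as for certain labels on a fraction $\kappa$. By Theorem~\ref{th:many}, such a label is worth $\kappa$ certain labels, whereas $\eps^2\to\kappa^2$. The rule now underestimates it, by the unbounded factor $1/\kappa$.

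This change of direction is general. With two classes, certain labels are the best labeling of a given $\bar\eps^2$, by \eqref{eq:sandwich}. With many classes, they are the worst one for the criterion \eqref{eq:criterion}. Indeed, if $\bar\eps^2\to\eta>0$, then \eqref{eq:moment} gives $\P(\ell_1\le t)\ge\eta-o(1)$ for every $t>0$. So $\P(\ell=0)\ge\eta$ and $\E(\ell-s)_+\le(1-\eta)(1-s)$ on $[0,1]$.

For a numerical example, take $\beta=2$. Full supervision has threshold $a_0=1$, and so do lists of exponent up to $\theta^\star=2-2\log2\approx0.61$. By \eqref{eq:dual}, certain labels on a fraction $\eta$ have their threshold at the positive root of $\beta(f(a)-f(\eta a))=(1-\eta)a$. For $\eta=\frac12$, this is $a\approx1.36$. Exact labels on half of the data thus require about $36\%$ more samples than lists of $K^{0.6}$ candidates.

\section{Concluding remarks}

With two classes, the $\eps^2$ rule predicts labeling budgets within a factor $2$, and this constant cannot be lowered. With many classes, no rule based on finitely many averages of the labels can predict the Bayes risk. The relevant object is the function $s\mapsto\E(\ell-s)_+$, which rewards an annotator for never giving a very small probability to the true class.

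These results concern the Bayes risk. We do not claim that an efficient algorithm reaches the threshold of Theorem~\ref{th:many}. The behavior exactly at the threshold, and the size of the error of the rule for a moderate number of classes, are also left open.

\end{document}
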